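# Mean-Variance Optimization in Markov Decision Processes over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least variance of the cumulative reward in a finite Markov decision process, under a lower bound on the mean reward per stage, as the horizon $T$ grows. We show that, for all but finitely many feasible values of the bound, this variance either stays bounded or grows, up to a logarithmic factor, like one of $T^2,T,T^{1/2},T^{1/4},\ldots$. Each of these rates occurs, and the one that applies to a given process can be computed in polynomial time. For communicating processes, we obtain the entire efficient frontier in closed form, up to $O(\log^2T)$ in the mean and $O(1)$ in the variance. It is the frontier of a Gaussian random variable capped from above, and efficient policies asymptotically reduce variance only by giving up good outcomes.

**Keywords:** Markov processes; mean-variance tradeoff; end components; asymptotic analysis.

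## I. Introduction

When the objective in a finite Markov decision process (MDP) is the expected cumulative reward, long horizons are well understood. The optimal value over $T$ stages is asymptotically linear in $T$, and its slope is found by linear programming (Puterman, 1994). This paper develops a corresponding theory for a decision maker who also cares about variance. We ask how much of the variance can be removed by feedback, and how much of the mean must be given up in exchange.

One line of work studies the computation of optimal policies. Mannor and Tsitsiklis (2011) showed that access to past rewards improves performance, that testing for zero variance over a given horizon is NP-hard, and that the efficient frontier can be approximated in pseudopolynomial time. They also raised questions about the smallest attainable variance and about index policies for bandits, and remarked that an optimal policy may lose reward on purpose. Xia and Yu (2025) give an iterative method that converges to a local optimum. Piribauer, Sankur, and Baier (2022) obtain complexity bounds for a stochastic shortest path version. These results do not determine the size of the optimal variance or the shape of the frontier.

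Another line of work uses long-run criteria. Mandl (1971) minimizes variance among policies with optimal mean. Filar, Kallenberg, and Lee (1989) penalize the variability of the one-stage rewards. Closest to us, Brázdil, Chatterjee, Forejt, and Kučera (2013) study the variance of the long-run average reward, and decide in polynomial time whether it can be made zero. That criterion only detects fluctuations of the cumulative reward that are of order $T$.

Our first result covers every finite MDP. The optimal variance is bounded, or it has exponent $2^{1-k}$ for an integer $k\geq 0$, which is computed by a graph algorithm. In particular, no growth rate lies strictly between $T$ and $T^2$, or between $\sqrt{T\log T}$ and $T$. Moreover, bounded variance can be recognized in polynomial time, although zero variance is NP-hard to recognize.

Our second result covers communicating MDPs. There, the frontier depends asymptotically on just two numbers: the optimal average reward and an associated variance rate $\sigma^2$. Giving up $\sigma\sqrt{2T\log T}$ of the mean reduces the variance from order $T$ to a constant, and no smaller multiple of $\sqrt{T\log T}$ suffices. We also show that the deliberate losses noticed by Mannor and Tsitsiklis account for the whole tradeoff in the limit.

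Several ingredients are borrowed. Replacing the variance by the squared distance to a target goes back to Li and Ng (2000). End components and their intervals of average rewards are used as in Brázdil et al. (2013). Iterates of $n\mapsto\sqrt{n\log n}$ appear in Bartroff's (2006) analysis of multistage sampling. Our Gaussian comparison is a version of Lindeberg's method, in the differential equation form used by Peng (2008). The role of capping the reward in mean-variance problems is known in finance (Maccheroni, Marinacci, Rustichini, & Taboga, 2009; Cui, Li, Wang, & Zhu, 2012).

Section II sets up the model, and Section III collects facts about end components. Section IV classifies the growth rates. Section V derives the frontier of a communicating MDP. Section VI discusses what remains open.

## II. The Model

### A. Markov Decision Processes and Policies

An MDP has a finite state space $\mathcal S$, an initial state $s_0$, and finitely many actions at each state. Each state-action pair $(s,a)$ determines a finitely supported joint distribution of the reward $R$ and the next state $S'$. The data are rational and do not depend on time. Rewards are bounded in absolute value by $K\geq1$.

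We write $S_t$ and $R_t$ for the state and reward at time $t$, and let $W_t=R_0+\cdots+R_{t-1}$. Policies may be randomized, and may depend on the history and on the horizon. When we condition on the past or use stopping times, the information at time $t$ includes the action chosen at time $t$.

The symbols $c$ and $C$ denote positive constants that may change from line to line. They may depend on the MDP and on fixed parameters such as $\epsilon$, but never on the horizon, the target, or the policy. Logarithms are natural.

### B. Performance Criteria

For a horizon $T$, let $J_\pi=\mathbb E_\pi[W_T]$ and $V_\pi=\mathrm{Var}_\pi(W_T)$. The efficient frontier is
$$v_T^*(\lambda)=\min\{V_\pi : J_\pi\geq\lambda\},$$
with $\min\emptyset=\infty$.

We study it through the problem of hitting a target $x$. Let $D_n(s,x)$ be the least value of $(\mathbb E[(x-W_n)^2])^{1/2}$ over policies started at $s$. Let $D_n(s,a,x)$ be the same quantity when the first action must be $a$. The triangle inequality gives
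$$|D_n(s,x)-D_{n'}(s,x')|\leq|x-x'|+K|n-n'|.\tag{1}$$
If an outcome of $(s,a)$ has probability $p>0$ and next state $s'$, then $D_n(s,a,x)\geq\sqrt p\,(D_n(s',x)-2K)$. Hence
$$D_n(s,a,x)+1\geq c\,\big(D_n(s',x)+1\big).\tag{2}$$

## III. End Components

### A. Components and Exits

An *end component* is a nonempty set of states, with a nonempty set of actions at each, such that these actions never leave the set and induce a strongly connected graph. The maximal end components (MECs) are disjoint and can be found in polynomial time (de Alfaro, 1997).

A *component* is either a MEC or a single state that belongs to no MEC. In the latter case we call it *trivial*. The actions of a MEC are *internal*, and all other actions are *exits*. The following fact is standard.

**Proposition 1.** *Under any policy, the probability of using at least $i$ exits is at most $Ce^{-ci}$.*

**Proof.** Let $\mathcal B_0$ contain all components. Let $\mathcal B_{i+1}$ contain those that have an exit leading surely to components in $\mathcal B_i$. These sets decrease, and stabilize within $|\mathcal S|$ steps.

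Suppose that the limit is nonempty. Choose one such exit for each of its members, and take a closed strongly connected class of the resulting graph. Adding the internal actions gives an end component that contains an exit, which is impossible.

Thus $\mathcal B_{|\mathcal S|}$ is empty. An exit from a component outside $\mathcal B_{i+1}$ leads outside $\mathcal B_i$ with probability at least $c$, and components outside $\mathcal B_1$ have no exits. So, after any history, fewer than $|\mathcal S|$ further exits are used with probability at least $c^{|\mathcal S|}$. Iterating proves the claim. **q.e.d.**

### B. Drift and Noise

Fix a MEC. Its internal actions form a communicating MDP, for which we use the following classical facts (Puterman, 1994, Chapters 8 and 9). The largest and smallest average rewards, $u$ and $\ell$, do not depend on the starting state. They are attained by stationary deterministic policies, which we call the *high* and *low* policies. There is a function $h$ such that
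$$\Delta(s,a):=u+h(s)-\mathbb E[R+h(S')\mid s,a]\geq0$$
for every internal action. All of these can be computed by linear programming.

As long as only internal actions are used,
$$Y_t=ut-W_t+h(S_0)-h(S_t)\tag{3}$$
is a submartingale with bounded increments, and $|Y_t-(ut-W_t)|\leq C$.

Under the high policy, the Poisson equation expresses $W_t-ut$ as a martingale with bounded increments plus a bounded term. Azuma's inequality then gives
$$\mathbb P\Big(\max_{t\leq n}|W_t-ut|\geq r\Big)\leq Ce^{-cr^2/n}.\tag{4}$$
The same holds for the low policy, with $\ell$ in place of $u$.

We say that $u$ is *quiet* if there is a nonempty set $B$ of states of the MEC, each with an internal action that surely stays in $B$ and leaves $Y$ unchanged. Otherwise, $u$ is *noisy*. This is tested by starting with all states of the MEC and repeatedly deleting those that have no such action.

We treat $\ell$ by negating all rewards. If $\ell=u$, then $\Delta\equiv0$, since otherwise uniformly random internal actions would earn less than $u$ on average. In that case we use $-h$ for the negated problem, so the two definitions agree.

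The next result says that certain fluctuations cannot be prevented.

**Proposition 2.** *Consider any policy started in a MEC, and let $\tau$ be the first time it chooses an exit.*

*(a) Fix $\epsilon>0$. With probability at least $c$, we have $Y_t>-\epsilon\sqrt n$ for all $t\leq\min\{\tau,n\}$.*

*(b) Suppose that $u$ is noisy, and fix $L\geq1$. Let $\eta$ be the first time that $t=\tau$ or $|Y_t|\geq L\sqrt n$. For large $n$, with probability at least $c$, we have $\eta\leq n/2$ and $Y_\eta>-L\sqrt n$.*

**Proof.** We may assume that $\tau=\infty$. Indeed, if the policy is modified to use internal actions from time $\tau$ on, each event for the modified policy implies the corresponding event for the original one.

(a) Let $r=\epsilon\sqrt n$, and let $M\leq Y$ be the martingale part of $Y$. Stop $M$ at the first time $\zeta$ that $M_t\leq-r$ or $t=n$. Let $F$ be the event that $M_\zeta>-r$. By the Cauchy-Schwarz inequality,
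$$r=\mathbb E[r+M_\zeta]\leq\mathbb E[(r+M_\zeta)\mathbf 1_F]\leq\sqrt{(r^2+Cn)\,\mathbb P(F)}.$$
Hence $\mathbb P(F)\geq c$.

(b) The deletion procedure removes every state. At each state, every internal action can therefore either change $Y$ or lead to a state deleted earlier. It follows that, over any $|\mathcal S|$ consecutive stages, the squared increments of $Y$ have conditional expected sum at least $c$.

Let $r$ exceed the bound on the increments, and let $\zeta$ be the first time that $|Y_t|\geq r$. Before time $\zeta$ we have $Y_t+r>0$, so the expected increment of $(Y_t+r)^2$ is at least the expected squared increment of $Y_t$. Thus
$$\mathbb E\sum_{t<\zeta}(Y_{t+1}-Y_t)^2\leq9r^2.$$
Grouping the stages into windows of length $|\mathcal S|$ gives $\mathbb E[\zeta]\leq C_1r^2$. Also, $\mathbb E[Y_\zeta]\geq0$ and $Y_\zeta\leq2r$ imply $\mathbb P(Y_\zeta\geq r)\geq1/3$.

Hence, after any history and with probability at least $1/6$, the process $Y$ rises by $r$ within $6C_1r^2$ stages, without first falling by $r$. Fix an integer $j\geq12C_1L^2$, take $r=L\sqrt n/j$, and require $j$ consecutive such rises. This has probability at least $6^{-j}$ and implies the desired event. **q.e.d.**

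### C. Threshold Policies

Suppose that $\ell<u$, and let $\bar g=(\ell+u)/2$. Given a horizon $n$ and a target $x$, the *threshold policy* uses the high action when $x-W_t\geq\bar g(n-t)$, and the low action otherwise.

**Proposition 3.** *If $x\geq\bar gn$, the threshold policy satisfies*
$$\mathbb E[(x-W_n)^2]\leq C+\mathbb E_{\rm high}\big[((x-W_n)^+)^2\big].$$
*If $x<\bar gn$, the same holds with $\mathbb E_{\rm low}[((W_n-x)^+)^2]$ as the last term.*

**Proof.** Let $d_t=x-W_t-\bar g(n-t)$, so that $d_n=x-W_n$. Call $t\in\{1,\ldots,n\}$ a switch if exactly one of $d_{t-1},d_t$ is negative. At a switch, $|d_t|\leq C$. Trajectories with no switch contribute at most the last term of the bound.

Suppose that the last switch is at time $n-j$ and that $d_{n-j}\geq0$. Then $0\leq d_n\leq C+\bar gj-W'_j$, where $W'_j$ is the reward from $j$ stages of the high policy. Since $\bar g<u$, Eq. (4) shows that this case contributes at most $Ce^{-cj}$. The case $d_{n-j}<0$ is symmetric. Summing over $j$ completes the proof. **q.e.d.**

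## IV. Growth Rates

### A. An Example

Let $\mathcal M_k$ have states $1,\ldots,k$ and initial state 1. The reward is $\pm1$ with equal probability, plus a bonus of 1 at even states. At a state $i<k$, the decision maker can stay or move to $i+1$. State $k$ is absorbing.

In $\mathcal M_2$, she can set a target of order $\sqrt{T\log T}$, which the noise is unlikely to exceed. She waits at state 1 until her shortfall equals the number of stages left, and then moves. Only the noise of the last $O(\sqrt{T\log T})$ stages goes uncorrected. In $\mathcal M_3$ she can repeat the maneuver within those last stages, and so on.

No policy for $\mathcal M_2$ achieves a smaller order. Write $W_T=B_T+N$, where $B$ is a simple random walk and $N$ is the time spent at state 2. Conditioning on the history up to the move gives $V_\pi\geq\mathbb E[N]=J_\pi$. If $J_\pi\leq\frac12\sqrt{T\log T}$, then the usual binomial tail estimate gives
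$$V_\pi\geq\mathbb E[((B_T-J_\pi)^+)^2]\geq T^{7/8-o(1)}.$$
So $V_\pi\geq c\sqrt{T\log T}$ in all cases.

We will show that, in any MDP, the exponent is determined by the number of such maneuvers that can be guaranteed.

### B. The Classification

Let $g_1<\cdots<g_q$ be the distinct values of $\ell$ and $u$ over all MECs. Set $g_0=-K-1$ and $g_{q+1}=K+1$. We introduce the ordered *labels*
$$g_0^+<g_1^-<g_1^0<g_1^+<g_2^-<\cdots<g_q^0<g_q^+<g_{q+1}^-.$$
The *rate* of a label is the underlying number $g_i$. Informally, with $n$ stages left, $g^0$ stands for the target $gn$. The labels $g^+$ and $g^-$ stand for targets somewhat more than $\sqrt n$ above and below it.

A *position* is a pair $(\mathcal C,\xi)$ of a component and a label. If $\mathcal C$ is a MEC with average rewards $\ell\leq u$, the position is of exactly one of the following types:

- *safe*, if $\ell^+\leq\xi\leq u^-$, or if $\xi=g^0$ with $g\in\{\ell,u\}$ quiet;
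- *noisy*, if $\xi=g^0$ with $g\in\{\ell,u\}$ noisy;
- *near*, if $\xi=u^+$ or $\xi=\ell^-$;
- *far*, if $\xi>u^+$ or $\xi<\ell^-$.

Let $L_{-1}=\emptyset$. For $k\geq0$, let $L_k$ be the smallest set of positions closed under the rules below. In these rules, an exit is *bad for $\xi$* if it can lead to a component $\mathcal C'$ with $(\mathcal C',\xi)\in L_k$.

- **(R1)** If $\mathcal C$ is trivial and all of its exits are bad for $\xi$, then $(\mathcal C,\xi)\in L_k$.
- **(R2)** A noisy position $(\mathcal C,g^0)$ is in $L_k$ if all exits of $\mathcal C$ are bad for $g^0$, and at least one of $(\mathcal C,g^+)$, $(\mathcal C,g^-)$ is in $L_k$.
- **(R3)** A near position $(\mathcal C,u^+)$ is in $L_k$ if $(\mathcal C,\xi')\in L_{k-1}$, where $\xi'$ is the label just above $u^+$.
- **(R4)** A far position $(\mathcal C,\xi)$ with $\xi>u^+$ is in $L_k$ if all exits of $\mathcal C$ are bad for every $\xi'\geq\xi$.

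Rules (R3) and (R4) also apply, with the order reversed, to $\ell^-$ and to $\xi<\ell^-$. Conditions on exits hold vacuously when there are none. Safe positions never enter $L_k$.

The set $L_k$ is a monotone function of $L_{k-1}$, so these sets increase to a limit $L_\infty$. The *depth* of a position is the least $k$ for which it belongs to $L_k$, and is infinite if there is none.

**Theorem 1.** *Let $\rho$ be a rational number that differs from every $g_i$ and is smaller than the optimal average reward from $s_0$. Let $\mathcal C_0$ be the component of $s_0$. Let $k$ be the largest depth of a position $(\mathcal C_0,\xi)$ whose label has rate greater than $\rho$. The following hold, with (a)–(c) valid for all large $T$.*

*(a) If $k=0$, then $cT^2\leq v_T^*(\rho T)\leq CT^2$.*

*(b) If $1\leq k<\infty$ and $\alpha=2^{1-k}$, then*
$$c\,T^{\alpha}\leq v_T^*(\rho T)\leq C\,T^{\alpha}(\log T)^{1-\alpha}.$$

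*(c) If $k=\infty$, then $v_T^*(\rho T)\leq C$.*

*(d) The value of $k$ can be computed in polynomial time, and every value in $\{0,1,\ldots,\infty\}$ occurs.*

Taking $\rho<-K-1$ removes the constraint, so the theorem also describes the smallest attainable variance. We prove it in the next three subsections.

### C. Lower Bounds

We first make precise when a target matches a label. Fix $\epsilon\in(0,1]$ and $n\geq 1$, and let
$$I_i=[\,g_{i-1}n+\epsilon\sqrt n,\ g_in-\epsilon\sqrt n\,],\qquad i=1,\ldots,q+1.$$
The *$\epsilon$-size* of a label at $(n,x)$ is defined as follows.

- If $|x-g_in|\leq\sqrt n/\epsilon$, then $g_i^0$ has size $n$.
- If $x\in I_i$, then $g_i^-$ has size $x-g_{i-1}n$, and $g_{i-1}^+$ has size $g_in-x$.
- In all other cases the size is zero.

Sizes are at most $Cn$. They also have the following *covering property*. If $n$ is large and $|x|\leq(K+\frac12)n$, then either $|x-g_jn|<\epsilon\sqrt n$ for some $1\leq j\leq q$, or $x$ lies in some $I_j$. In the first case $g_j^0$ has size $n$. In the second, one of $g_{j-1}^+$ and $g_j^-$ has size at least $cn$.

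**Proposition 4.** *Let $(\mathcal C,\xi)\in L_k$, with $k<\infty$, and let $\epsilon\in(0,1]$. There exists $c>0$ such that, for all $s\in\mathcal C$, $n\geq1$, and $x$,*
$$D_n(s,x)+1\geq c\,N^{2^{-k}},\tag{5}$$
*where $N$ is the $\epsilon$-size of $\xi$ at $(n,x)$.*

**Proof.** We use induction on $k$ and, for fixed $k$, on the order in which the rules add positions. The hypothesis covers all $\epsilon$ at once. We may assume that $N$, and hence $n$, is large. Mirror-image cases follow by negating the rewards.

By Eq. (2) and the hypothesis, if an exit $(s,a)$ has already been found bad for $\xi'$, then $D_n(s,a,x)$ satisfies (5) with the size of $\xi'$. This settles (R1).

For (R3), write $u=g_{i-1}$. Since $x\in I_i$, the label $g_i^-$ has size at least $\epsilon\sqrt n\geq c\sqrt N$. The hypothesis for $L_{k-1}$ gives (5).

For the two remaining rules, fix a policy and write $X_t=x-W_t$ and $n_t=n-t$. It suffices to find a stopping time $\eta$ at which, with probability at least $c$, the conditional root mean square error plus 1 is at least $cN^{2^{-k}}$. Sizes below are evaluated at $(n_\eta,X_\eta)$, possibly with a smaller fixed $\epsilon$.

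*Rule (R2).* Suppose that $(\mathcal C,g^+)\in L_k$. Then $g=u$, since otherwise this position would be safe. Apply Proposition 2(b) with $L=2+1/\epsilon$. On the event given there,
$$n_\eta\geq n/2,\qquad |X_\eta-un_\eta|\leq C\sqrt n.$$
If an exit is chosen at time $\eta$, it is bad for $u^0$, which has size $n_\eta$. Otherwise $Y_\eta\geq L\sqrt n$, so $X_\eta-un_\eta\geq\sqrt n$, and $u^+$ has size at least $cn$. In both cases the hypothesis gives the required bound.

*Rule (R4).* Let $\xi>u^+$ have rate $g_i$, so that $g_{i-1}\geq u$. The definition of size gives
$$x-un\geq\max\{cN,\epsilon\sqrt n\}.$$
Let $\eta$ be the first time that an exit is chosen, or $X_t\geq(K+\frac12)n_t$, or $t=n$. By Proposition 2(a), we have $u\eta-W_\eta\geq-\frac\epsilon2\sqrt n$ with probability at least $c$. On this event,
$$X_\eta-gn_\eta\geq x-gn-\tfrac\epsilon2\sqrt n\qquad\text{for every }g\geq u.\tag{6}$$
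In particular, $X_\eta-un_\eta\geq cN$.

Suppose first that $X_\eta\geq(K+\frac12)n_\eta$, which includes the case $\eta=n$. The final error is then surely at least
$$X_\eta-Kn_\eta\geq\frac{X_\eta-un_\eta}{1+4K}\geq cN.$$

Otherwise an exit is chosen, $|X_\eta|\leq(K+\frac12)n_\eta$, and $n_\eta\geq cN$. The exit is bad for every $\xi'\geq\xi$, so we need only find such a label of size at least $cN$. Let $d=X_\eta-g_in_\eta$.

- If $d\geq\frac\epsilon2\sqrt{n_\eta}$, the covering property, with $\epsilon/2$, supplies a suitable $\xi'\geq g_i^+$. By (6), this case always applies when $\xi=g_i^+$.
- If $d<\frac\epsilon2\sqrt{n_\eta}$ and $\xi=g_i^0$, then $N=n$, and (6) gives $|d|\leq C\sqrt{n_\eta}$. Take $\xi'=\xi$.
- If $|d|<\frac\epsilon2\sqrt{n_\eta}$ and $\xi=g_i^-$, then $i\leq q$. Take $\xi'=g_i^0$.
- If $d\leq-\frac\epsilon2\sqrt{n_\eta}$ and $\xi=g_i^-$, then (6) gives $X_\eta-g_{i-1}n_\eta\geq N/2\geq\frac\epsilon2\sqrt{n_\eta}$. Take $\xi'=\xi$.

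This completes the induction. **q.e.d.**

### D. Upper Bounds

At a position outside $L_j$, the relevant rule fails. We use each such failure to select the next move of a policy.

**Proposition 5.** *Suppose that $(\mathcal C_0,\xi)$ has depth $k\geq1$ and that $\xi$ has rate $g$. There are targets $x_T=gT+o(T)$ and deterministic policies for which $\mathbb E[(x_T-W_T)^2]$ satisfies the upper bound in Theorem 1(b) or (c).*

**Proof.** Let $m(n)=C_0\sqrt{n\log(n+1)}$. This function has bounded increments, and $m(0)=0$. Call an $n$-stage run of a high or low policy *typical* if its cumulative reward stays within $m(n)/2$ of $ut$ or $\ell t$, respectively. By (4), we can choose $C_0$ so that atypical runs have probability at most $Cn^{-2}$.

The policy keeps a label $\xi$ and a counter $j$, and maintains the invariant $(\mathcal C,\xi)\notin L_j$, where $\mathcal C$ is the current component. Initially $j=k-1$, with the convention $\infty-1=\infty$. Bad exits are now defined relative to $L_j$. With $n$ stages left, the target for the remaining reward is
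$$x(n)=\begin{cases}gn\pm m(n),&\text{if }\xi=g^\pm\text{ and }j\geq1,\\ gn,&\text{otherwise,}\end{cases}$$
where $g$ is the rate of the current label.

The policy proceeds by *moves*, each of which is cut short if the horizon is reached. Suppose that a move starts with $n$ stages left, collects reward $w$, and ends with $n'$ stages left and target function $x'$. Its *error* is
$$e=x(n)-w-x'(n').$$
All targets vanish at zero, so the errors add up to $x_T-W_T$, where $x_T$ is the initial target. We always have $|e|\leq Cn$. Therefore bounded values of $n$, and atypical runs, contribute at most $C$ to $\mathbb E[e^2]$. Expectations below are conditional on the history at the start of the move.

There are four kinds of move.

*Finishing.* At a safe position with $j\geq1$, we stay in the MEC until the horizon. If $\ell^+\leq\xi\leq u^-$, then $\ell n+m(n)\leq x(n)\leq un-m(n)$ for large $n$, and we use the threshold policy and Proposition 3. If $\xi=g^0$ with $g\in\{\ell,u\}$ quiet, we walk to the set $B$ in the definition of quietness and then keep $Y$ constant. The walk has a duration with bounded second moment. In both cases $\mathbb E[e^2]\leq C$.

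When $j=0$, we finish at every safe, noisy, or near position. Here $\ell n\leq x(n)\leq un$. The threshold policy, or the high policy if $\ell=u$, gives $\mathbb E[e^2]\leq Cn$.

*Exiting.* Given an exit that is not bad for the current label, we walk to its state using internal actions and take it. The invariant is preserved. The error is at most $C$ times the duration, so $\mathbb E[e^2]\leq C$. We use this move at trivial components, where it is available because (R1) fails. We also use it at noisy positions with $j\geq1$, whenever it is available.

*Waiting.* At any other noisy position $(\mathcal C,g^0)$ with $j\geq1$, the failure of (R2) means that both $(\mathcal C,g^+)$ and $(\mathcal C,g^-)$ lie outside $L_j$. Measuring time and reward from the start of the move, we use the high policy until $|gt-W_t|\geq m(n-t)$. This happens by time $n$. We then adopt the label $g^+$ or $g^-$, according to the sign of $gt-W_t$. The error is an overshoot, so $|e|\leq C$.

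*Sweeping.* This move is used at the remaining positions. We describe it for $\xi\geq u^+$, the other side being symmetric. At a near position with $j\geq1$, we pass to the next label $\xi'$ and decrease $j$ by one. The invariant is preserved because (R3) fails. At a far position, the failure of (R4) supplies a label $\xi'\geq\xi$ and an exit that is not bad for it. We pass to $\xi'$, and use that exit in the following move.

In either case, for large $n$, the old and new targets satisfy
$$un+m(n)\leq x(n)\leq x'(n).$$
We use the high policy until $x(n)-W_t\geq x'(n-t)$. On a typical run this occurs by the horizon, because $x(n)-W_n>0=x'(0)$. The error is then a bounded overshoot, so $\mathbb E[e^2]\leq C$.

A sweep from a near position also shortens the horizon. Let $g'>u$ be the new rate. When a typical run stops with $n'$ stages left,
$$g'n'-m(n')\leq x'(n')\leq un'+\tfrac32m(n),$$
so $n'\leq C_2m(n)$. We require every sweep from a near position to continue until this last inequality holds. For large $n$, this does not affect typical runs.

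It remains to add the errors. If $k<\infty$, the counter reaches zero only after $k-1$ sweeps from near positions. Iterating $n\mapsto C\sqrt{n\log T}$ shows that the number of stages then left is at most
$$n^*=C\,T^\alpha(\log T)^{1-\alpha},\qquad\alpha=2^{1-k}.$$
If $k=\infty$, put $n^*=0$. Every move therefore satisfies $\mathbb E[e^2]\leq C(1+n^*)$.

Before each exit, the policy makes at most one waiting move and two sweeps. By Proposition 1, the $i$th move takes place with probability at most $Ce^{-ci}$. Minkowski's inequality now gives
$$\big(\mathbb E[(x_T-W_T)^2]\big)^{1/2}\leq\sum_{i\geq1}\big(C(1+n^*)e^{-ci}\big)^{1/2}\leq C\sqrt{1+n^*}.$$
**q.e.d.**

### E. Completing the Classification

**Proof of Theorem 1.** Suppose that $k<\infty$, and consider a policy with $J_\pi\geq\rho T$. Apply the covering property at $(T,J_\pi)$, with $\epsilon=1$. We claim that some label with rate greater than $\rho$ has size at least $cT$.

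If $J_\pi$ is within $\sqrt T$ of $g_jT$, then $g_j>\rho$ for large $T$, and we take $g_j^0$. If $J_\pi\in I_j$ and $g_{j-1}>\rho$, we take the label supplied by the covering property. If $J_\pi\in I_j$ and $g_{j-1}<\rho$, we take $g_j^-$, whose size is at least $(\rho-g_{j-1})T$.

The corresponding position lies in $L_k$, so Proposition 4 gives
$$\sqrt{V_\pi}\geq D_T(s_0,J_\pi)\geq cT^{2^{-k}}-1.$$
This proves the lower bounds.

If $k\geq1$, apply Proposition 5 to a label of depth $k$ and rate $g>\rho$. The resulting policy has $J_\pi=gT+o(T)\geq\rho T$ and $V_\pi\leq\mathbb E[(x_T-W_T)^2]$. If $k=0$, the constraint is feasible for large $T$ by the assumption on $\rho$, and every variance is at most $K^2T^2$. This proves (a)–(c).

There are $O(|\mathcal S|^2)$ positions. Each $L_k$ is obtained by applying the rules until nothing changes, and the sequence is constant once two consecutive sets agree. Hence $k$ is computable in polynomial time.

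For the examples, take $\rho<-K-1$. In $\mathcal M_k$, backward induction shows that the largest depth at state $i$ is $k-i+1$. It is attained at $0^+$ for odd $i$, and at $1^-$ for even $i$. A random transition to two absorbing states with different constant rewards gives depth 0. An MDP with zero rewards gives depth $\infty$. **q.e.d.**

Both ends of the range in part (b) occur when $k=2$. We saw that $\mathcal M_2$ attains the upper end. For the lower end, add to $\mathcal M_2$ a second absorbing state, also reachable by choice from state 1, with bonus $-1$. The depth is still 2. Waiting until $|W_t|\geq T-t$, and then moving to the state whose bonus has the opposite sign, leaves $O(\sqrt T)$ stages in expectation. The variance is then $O(\sqrt T)$.

## V. The Efficient Frontier

In this section, the whole MDP is a single MEC and $\ell<u$. (If $\ell=u$, all policies have the same mean up to a constant.) Theorem 1 shows that the optimal variance is bounded for every $\rho<u$. The entire tradeoff thus takes place within $o(T)$ of the largest mean, and we now determine it.

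### A. A Gaussian Comparison

Let $\omega(s,a)=\mathrm{Var}(R+h(S')\mid s,a)$. Define $\sigma^2$ as the minimum of $\sum\mu(s,a)\omega(s,a)$ over stationary state-action distributions $\mu$ that satisfy $\sum\mu(s,a)\Delta(s,a)\leq0$. This is a linear program, whose constraint says that the average reward is $u$.

By duality, there exist $\kappa\geq0$ and a function $\chi\geq0$ such that, for all $(s,a)$,
$$\omega(s,a)+\kappa\Delta(s,a)+\mathbb E[\chi(S')\mid s,a]-\chi(s)\geq\sigma^2.\tag{7}$$
On the support of an optimal $\mu$, we have $\Delta=0$ and equality in (7).

From now on, the high policy uses an action from this support at each state charged by $\mu$, and steers to those states from everywhere else. The other states are transient under this policy. By solving linear equations on them, we obtain modified functions $h$ and $\chi$ for which $\Delta=0$, and (7) is an equality, at every action of the high policy.

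If $\sigma=0$, this policy has bounded variance and a mean within a constant of the optimum. We therefore assume that $\sigma>0$.

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Define
$$H(\theta,y)=\mathbb E[(y+\sqrt\theta Z)^+],\qquad G(y)=\mathbb E\big[((y+\sigma\sqrt TZ)^+)^2\big].$$
The next result says that no policy has a substantially better lower tail than a Gaussian, and that the high policy matches it.

**Proposition 6.** *There exists $\nu=O(\log^2T)$ such that, for large $T$ and all $y$, the variable $X=uT+y-W_T$ satisfies the following.*

*(a) Under every policy,*
$$\mathbb E[X^+]\geq H(\sigma^2T,y-\nu)-T^{-2},\qquad\mathbb E[(X^+)^2]\geq G(y-\nu)-1.$$

*(b) Under the high policy,*
$$\mathbb E[X^+]\leq H(\sigma^2T,y+\nu)+T^{-2},\qquad\mathbb E[(X^+)^2]\leq G(y+\nu)+1.$$

**Proof.** With $z=y/\sqrt\theta$, we have $H_y=\Phi(z)$ and $H_{yy}=2H_\theta=\phi(z)/\sqrt\theta$. We claim that, for $\theta\geq\log^2T$ and bounded increments $\theta',y'$,
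$$H_{yy}\leq C(\log T)^{-1/2}H_y+T^{-4},\tag{8}$$
$$\Big|H(\theta+\theta',y+y')-H-y'H_y-\tfrac12(\theta'+y'^2)H_{yy}\Big|\leq\frac{C\log T}{\theta}H_y+T^{-4}.\tag{9}$$

By Taylor's theorem and the heat equation, the remainder in (9) is controlled by nearby values of
$$H_{yyy}=-z\phi(z)/\theta,\qquad H_{yyyy}=(z^2-1)\phi(z)/\theta^{3/2}.$$
If $|z|>10\sqrt{\log T}$, these values and $H_{yy}$ are $o(T^{-4})$. Otherwise, bounded increments change $z$ by $O(1/\log T)$, and change $\phi(z)$ by a bounded factor. Both claims then follow from the Mills ratio bound $\phi(z)\leq(1+|z|)\Phi(z)$.

We also note that, for $\theta\geq0$ and $0\leq\theta'\leq2\log^2T$,
$$H(\theta,y)\leq H(\theta+\theta',y)\leq H(\theta,y+\log^2T)+T^{-4}.\tag{10}$$
The first inequality is Jensen's. The second holds because $\mathbb E[(\sqrt{\theta'}Z-\log^2T)^+]\leq T^{-4}$.

For part (a), define
$$\theta_t=\log^2T+\sigma^2(T-t)+\chi(S_t),\qquad\delta_t=\frac{C_3\log T}{\log^2T+\sigma^2(T-t)},\qquad y_t=y+Y_t+\sum_{i<t}\delta_i.$$
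For any fixed $C_3$ and large $T$, we have $\delta_t\leq1$ and $\sum_t\delta_t=O(\log^2T)$. Given the past, the increments of $(\theta_t,y_t)$ satisfy $\mathbb E[y']=\Delta+\delta_t$ and, by (7), $\mathbb E[\theta'+y'^2]\geq-\kappa\Delta$. By (9), the expected increment of $H(\theta_t,y_t)$ is at least
$$\Delta\Big(H_y-\frac\kappa2H_{yy}\Big)+\Big(\delta_t-\frac{C\log T}{\theta_t}\Big)H_y-T^{-4}.$$
By (8), this is at least $-CT^{-4}$ if $C_3$ is large enough. Summing over $t$ and using (10) at both ends gives
$$\mathbb E[(y_T+\log^2T)^+]\geq H(\sigma^2T,y)-CT^{-3}.$$
Since $y_T=X+O(\log^2T)$, shifting $y$ proves the first inequality in (a).

For part (b), use the modified $h$ and $\chi$, and subtract the $\delta_i$ instead of adding them. Then $\mathbb E[y']=-\delta_t$ and $\mathbb E[\theta'+y'^2]=\delta_t^2$. By (8) and (9), each expected increment is at most $CT^{-4}$. Using (10),
$$\mathbb E[y_T^+]\leq H(\sigma^2T,y+\log^2T)+CT^{-3},$$
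which proves the first inequality in (b).

The second inequalities follow by integrating the first ones in $y$, using $(w^+)^2=2\int_{-\infty}^0(w+r)^+dr$. We take $\nu\geq\log^2T$. The range $|y|\leq3KT$ contributes an error of $O(1/T)$.

For $y>3KT$, the first inequalities hold without their error terms. Indeed, $X\geq0$, its mean is at least $y-C$ (and at most $y+C$ under the high policy), and $H(\sigma^2T,y\pm\nu)=y\pm\nu+o(1)$. For $y<-3KT$, we have $X^+=0$, and the Gaussian term has integral $o(1)$ over this range. **q.e.d.**

### B. A Closed Form

Define a curve $\hat v_T$ parametrically by
$$\lambda=uT+\sigma\sqrt T\;\mathbb E[\min\{Z,z\}],\qquad\hat v_T(\lambda)=\sigma^2T\;\mathrm{Var}(\min\{Z,z\}),\tag{11}$$
where $-\infty<z\leq\infty$. Set $\hat v_T(\lambda)=\infty$ for $\lambda>uT$. Differentiation shows that both coordinates in (11) increase strictly with $z$. Standard Gaussian tail estimates give
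$$\hat v_T(uT-d\sigma\sqrt T)\sim2\sigma^2T\,\phi(d)/d^3,\qquad d\to\infty.\tag{12}$$

**Theorem 2.** *There exists $\nu=O(\log^2T)$ such that, for all large $T$ and every $\lambda$,*
$$\hat v_T(\lambda-\nu)-1\leq v_T^*(\lambda)\leq\hat v_T(\lambda+\nu)+C.$$

In the terminology of Mannor and Tsitsiklis (2011), the explicit curve (11) is a $(C,\nu)$-approximation of the frontier.

**Proof.** We first show that
$$\hat v_T(\lambda)=\sup_y\big[G(y)-(uT+y-\lambda)^2\big].\tag{13}$$
The bracketed function is concave, because $G''\leq2$. For $y=z\sigma\sqrt T$, the variable $(y+\sigma\sqrt TZ)^+$ is distributed as $\sigma\sqrt T(z-\min\{Z,z\})$. The first-order condition is therefore the first equation in (11), and the resulting value is the second. For $\lambda\geq uT$, Eq. (13) follows by letting $y\to\infty$.

Every policy satisfies $V_\pi=\mathbb E[(x-W_T)^2]-(x-J_\pi)^2$ for all $x$. Proposition 6(a) and Eq. (13) then give
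$$V_\pi\geq\hat v_T(J_\pi-\nu)-1.\tag{14}$$
The lower bound follows by monotonicity.

For the upper bound we use, as Mannor and Tsitsiklis do, the fact that the attainable pairs $(\mathbb E[W_T],\mathbb E[W_T^2])$ form a compact convex set. Lagrangian duality for the constraint $J_\pi=\lambda$ yields
$$\min\{V_\pi:J_\pi=\lambda\}=\sup_x\big[D_T(s_0,x)^2-(x-\lambda)^2\big].\tag{15}$$

Let $\lambda_0=(\bar g+u)T/2$, and suppose that $\lambda\geq\lambda_0$. For $x=uT+y\geq\bar gT$, Propositions 3 and 6(b) give
$$D_T(s_0,x)^2\leq G(y+\nu)+C.$$
By (13), the bracket in (15) is then at most $\hat v_T(\lambda+\nu)+C$.

The same estimate gives $D_T(s_0,\bar gT)\leq C$. For $x<\bar gT$, Eq. (1) thus implies $D_T(s_0,x)\leq C+\bar gT-x\leq\lambda-x$, so the bracket is nonpositive. This proves the upper bound for $\lambda\geq\lambda_0$. For smaller $\lambda$, we have $v_T^*(\lambda)\leq v_T^*(\lambda_0)\leq C$, by (12). **q.e.d.**

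### C. Efficient Policies

We can now quantify the cost of reducing the variance and describe what efficient policies do.

**Theorem 3.**

*(a) For $0<b<1$,*
$$v_T^*\big(uT-b\,\sigma\sqrt{2T\log T}\big)=T^{1-b^2+o(1)}.$$
*For $b\geq1$, the left-hand side is bounded.*

*(b) For every fixed $\gamma>0$,*
$$\max_\pi\,(J_\pi-\gamma V_\pi)=uT-(1+o(1))\,\sigma\sqrt{T\log T}.$$

*(c) Fix $z\in\mathbb R$, and let $\lambda_T$ be the corresponding mean in (11). For each $T$, use any policy attaining $v_T^*(\lambda_T)$, or the threshold policy with target $uT+z\sigma\sqrt T$. Then*
$$\widetilde W_T=\frac{W_T-uT}{\sigma\sqrt T}$$
*converges to $\min\{Z,z\}$ in distribution, together with its first two moments.*

**Proof.** (a) Combine Theorem 2 with Eq. (12). The shift by $\nu$ changes $\phi(d)/d^3$ only by a factor $1+o(1)$.

(b) If $b^2>1/2$, part (a) supplies a policy whose mean falls short of $uT$ by at most $b\sigma\sqrt{2T\log T}$ and whose variance is $o(\sqrt T)$. If $b^2<1/2$, every policy either falls short by at least that amount or has variance at least $T^{1-b^2+o(1)}$, which dominates $\sqrt{T\log T}$. Let $b^2\to1/2$.

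(c) We first check that
$$\limsup_{T\to\infty}\mathbb E[(z-\widetilde W_T)^2]\leq\mathbb E[((z-Z)^+)^2].\tag{16}$$
For the threshold policy, this follows from Propositions 3 and 6(b). For an optimal policy, Theorem 2 gives $V_\pi=\hat v_T(\lambda_T)+o(T)$. Equation (14) and strict monotonicity then give $J_\pi=\lambda_T+o(\sqrt T)$, and (16) follows.

The sequence $\widetilde W_T$ is therefore tight and uniformly integrable. Let $\widetilde W$ be a subsequential limit in distribution. Proposition 6(a) gives
$$\mathbb E[(w-\widetilde W)^+]\geq\mathbb E[(w-Z)^+]\qquad\text{for all }w.$$
Integrating over $w\leq z$, and using (16) and Fatou's lemma, we obtain
$$\mathbb E[((z-Z)^+)^2]\leq\mathbb E[((z-\widetilde W)^+)^2]\leq\mathbb E[(z-\widetilde W)^2]\leq\mathbb E[((z-Z)^+)^2].$$
Equality holds throughout. Hence $\widetilde W\leq z$, and $\mathbb E[(w-\widetilde W)^+]=\mathbb E[(w-Z)^+]$ for all $w\leq z$. This identifies the law of $\widetilde W$ as that of $\min\{Z,z\}$. Uniform integrability gives convergence of the means, and equality in Fatou's lemma gives convergence of the second moments. **q.e.d.**

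Under the high policy, which is an optimal policy for the average reward, Proposition 6 shows that $\widetilde W_T$ converges to $Z$. By part (c), an efficient policy leaves the lower part of this limiting distribution unchanged and moves all remaining mass down to a single point. Its limiting reward is thus stochastically dominated by that of a risk-neutral policy.

These results also measure the value of observing past rewards. Suppose that every reward has positive variance given the state, the action, and the next state. If a policy ignores past rewards, then the rewards are independent given the state-action sequence, and $V_\pi\geq cT$. By part (a), observing them reduces the variance to a constant, at a vanishing cost per stage.

Finally, consider a bandit whose arms are irreducible Markov reward chains that remain frozen when not played. The product MDP is communicating. Suppose that one arm has the strictly largest average reward, and that its asymptotic variance is positive. We can take the high policy to play that arm always, and the low policy to play an arm with the smallest average reward. The threshold policy then uses average reward as an index, and reverses its sign when the cumulative reward is ahead of schedule. By part (c), this rule is asymptotically efficient, which gives a long-horizon answer to the index question of Mannor and Tsitsiklis (2011) for such bandits.

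## VI. Conclusions

Although mean-variance optimization is NP-hard for a given horizon, its long-horizon behavior has a simple description. In general MDPs, the exponent of the optimal variance is read from a finite graph. In communicating MDPs, two numbers obtained by linear programming determine the frontier asymptotically. There is no conflict with NP-hardness, because our constants depend on the MDP.

Three questions remain open.

(a) For $2\leq k<\infty$, Theorem 1 leaves a gap of less than a factor $\log T$. The examples show that the depth alone does not determine the logarithmic factor. Can that factor also be computed efficiently?

(b) What happens at the finitely many excluded values $\rho=g_i$, where lower-order terms in the mean constraint can matter?

(c) How large must $T$ be, in terms of natural parameters of the MDP, before the curve (11) is accurate?
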